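# How Many Points Does a Spherical Gauss-Laguerre Sampling Theorem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical Gauss-Laguerre (SGL) sampling theorem of Prestin and Wülker is a quadrature formula with $8B^3$ points for the roughly $B^3/3$ Fourier coefficients of a function with bandlimit $B$. We ask how small such a formula can be as $B\to\infty$. For positive weights there is a sharp threshold $\kappa$, with $0.411<\kappa<0.44$. With at most $\kappa'B^3$ points, the error stays bounded away from zero if $\kappa'<\kappa$, and it can be exponentially small in $B$ if $\kappa'>\kappa$. Oversampling by a fixed factor greater than one remains necessary for arbitrary complex weights. Finally, for all large $B$, there is an exact formula with positive weights and at most $3B^3/4$ points. This is fewer than any exact positive product of a radial and a spherical rule can have.

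## 1 Introduction

Generalized fast Fourier transforms usually rest on a quadrature formula that is exact for bandlimited functions. Examples are known on the sphere (Driscoll and Healy 1994; McEwen and Wiaux 2011) and on the ball (Leistedt and McEwen 2012). Prestin and Wülker (2016) gave such a formula for the space $H=L^2(\mathbb R^3,e^{-|x|^2}dx)$ with its orthonormal basis of *SGL basis functions*

$$H_{nlm}(x)=\sqrt{\frac{2(n-l-1)!}{\Gamma(n+1/2)}}\;L^{(l+1/2)}_{n-l-1}(|x|^2)\,\mathcal Y_{lm}(x),\qquad |m|\le l<n .$$

Here $\mathcal Y_{lm}(x)=|x|^lY_{lm}(x/|x|)$ is a solid spherical harmonic. The functions with $n\le B$ span the space $V_B$ of functions with *bandlimit* $B$. Its dimension is $B(B+1)(2B+1)/6\sim B^3/3$.

**Definition 1.1 (SGL rules).** An *SGL rule* with bandlimit $B$ consists of $N$ points $x_j\in\mathbb R^3$ and weights $w_j\in\mathbb C$, used in the formula

$$\langle f,H_{nlm}\rangle_H\approx\sum_{j=1}^N w_jf(x_j)\overline{H_{nlm}(x_j)},\qquad n\le B. \tag{1}$$

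Its *error* is the largest Euclidean norm of the coefficient error over unit vectors $f\in V_B$, that is,

$$\varepsilon=\sup\Big\{\Big|\langle f,g\rangle_H-\sum_jw_jf(x_j)\overline{g(x_j)}\Big| : f,g\in V_B,\ \|f\|_H=\|g\|_H=1\Big\}.$$

The rule is *exact* if $\varepsilon=0$, and *positive* if all $w_j>0$.

The sampling theorem of Prestin and Wülker is an exact positive rule with $N=8B^3$. As they note, the order $B^3$ is optimal. We study the constant.

**Theorem 1.2 (Threshold).** *There is a constant $\kappa$ with $0.411<\kappa<0.44$ and the following properties.*

*(a) Consider a sequence of SGL rules with $B\to\infty$ and $\varepsilon\to0$. If the weights are real and only $o(B^3)$ of them are negative, then $\liminf N/B^3\ge\kappa$.*

*(b) For each $\kappa'>\kappa$ there is $c>0$ such that, for all large $B$, some positive SGL rule has $N\le\kappa'B^3$ and $\varepsilon\le e^{-cB}$.*

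**Theorem 1.3 (Arbitrary weights).** *There is $\delta_0>0$ such that, for all large $B$, every SGL rule with complex weights and $\varepsilon\le\delta_0$ has $N\ge(1/3+\delta_0)B^3$.*

**Theorem 1.4 (Exact sampling theorem).** *For all large $B$ there is an exact positive SGL rule with $N\le 3B^3/4$.*

The best earlier bounds known to us are the trivial $N\ge\dim V_B$ and the Gaussian product rule with about $2B^3$ points. The latter arises by viewing $V_B$ as a polynomial space on a paraboloid (cf. Olver and Xu 2020). No exact positive product rule has fewer than $B^3-B^2$ points (Section 6).

The closest work is that of Huang (2026). For polynomial spaces on compact convex bodies and positive weights, Huang identifies local Paley–Wiener limits. The size of rules with error $o(1)$ is then bounded below by linear programming bounds and above by lattice packings. Our numerical bounds on $\kappa$ follow the same principle, for a space and a non-compact domain not covered there. Beyond this, we obtain a single threshold with exponential accuracy above it, a lower bound without positivity, and small exact rules.

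Section 2 locates bandlimited functions in phase space. Section 3 treats the resulting local quadrature problem, and Section 4 transfers the local results to SGL rules. The constants are evaluated in Section 5. We close with a discussion in Section 6.

## 2 Bandlimited functions in phase space

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^3)$ and $\hat g(\xi)=\int g(v)e^{-i\xi\cdot v}dv$. For a convex body $C=-C$, let $\mathcal S(C)$ be the space of all $g$ with $\hat g\in C_c^\infty(\operatorname{int}C)$. The letters $A$ and $c$ denote positive constants that may change from line to line and do not depend on the bandlimit.

The space $V_B$ is spanned by the functions $|x|^{2k}\mathcal Y_{lm}$ with $k+l<B$. By the harmonic decomposition of polynomials, it therefore consists of the polynomials of degree less than $B$ in $x_1,x_2,x_3,|x|^2$. In particular, $V_B$ is invariant under translation, dilation and conjugation, and $V_B\cdot V_B$ spans $V_{2B-1}$.

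It is convenient to rescale. Given $M\in\mathbb N$, put

$$L=4M,\qquad G(v)=e^{-|v|^2/(2L)},\qquad U_n=\{fG:f\in V_n\}.$$

The space $U_n$ is spanned by eigenfunctions of $-L\Delta+|v|^2/L$ with eigenvalues below $4n$. Hence, for $u\in U_n$,

$$v_iu,\ \partial_iu\in U_{n+1},\qquad \|v_iu\|\le2\sqrt{nL}\,\|u\|,\qquad\|\partial_iu\|\le2\sqrt{n/L}\,\|u\|. \tag{2}$$

Iteration and Sobolev embedding give, for each multi-index $\alpha$ and $u\in U_M$,

$$\|\partial^\alpha u\|+\|\partial^\alpha u\|_\infty\le A\|u\|,\qquad|\partial^\alpha u(v)|\le AM^4(1+|v|)^{-4}\|u\|. \tag{3}$$

We test these spaces against the wave packets $\phi_{a,\xi}(v)=G(v-La)e^{i\xi\cdot(v-La)}$. The outcome depends on

$$\Phi(a,\xi)=|a|^2+|\xi|^2+2|a\times\xi|,$$

the squared nuclear norm of the $3\times2$ matrix $[a,\xi]$.

**Lemma 2.1.** *Let $E_n$ be the orthogonal projection onto $U_n\ominus U_{n-1}$, and let $p=M\Phi(a,\xi)$. Then*

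$$\frac{\|E_n\phi_{a,\xi}\|^2}{\|\phi_{a,\xi}\|^2}\le(2n-1)\,e^{-p}\frac{p^{n-1}}{(n-1)!}.$$

*Proof.* Put $k=n-l-1$. Following Bargmann (1961), consider for $\zeta\in\mathbb C^3$ the integral

$$\pi^{-3/2}\int H_{nlm}(x)e^{-(x-\zeta)\cdot(x-\zeta)}dx .$$

It is a polynomial in $\zeta$ of degree $2k+l$ with the same leading form as $H_{nlm}$. It vanishes to order $2k+l$ at $0$, because $H_{nlm}$ is orthogonal to all polynomials of lower degree. Thus it equals

$$(-1)^k\sqrt{\frac{2}{k!\,\Gamma(n+1/2)}}\;(\zeta\cdot\zeta)^k\,\mathcal Y_{lm}(\zeta).$$

Substitute $v=\sqrt L\,x$, and set $\zeta=\sqrt M(a-i\xi)$ and $\rho=|\zeta\cdot\zeta|$. Completing the square shows that the left-hand side of the lemma is

$$\pi^{3/2}e^{-2|\zeta|^2}\sum_{k+l=n-1}\frac{2\rho^{2k}}{k!\,\Gamma(n+1/2)}\sum_m|\mathcal Y_{lm}(\zeta)|^2. \tag{4}$$

A direct computation gives $p=|\zeta|^2+\sqrt{|\zeta|^4-\rho^2}$. With $q=2|\zeta|^2-p\ge0$ we have $pq=\rho^2$.

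The addition theorem for spherical harmonics is a polynomial identity, so it may be evaluated at $(\zeta,\bar\zeta)$. Laplace's integral gives $P_l(t)\le(t+\sqrt{t^2-1})^l$ for $t\ge1$. Therefore

$$\sum_m|\mathcal Y_{lm}(\zeta)|^2=\frac{2l+1}{4\pi}\rho^lP_l(|\zeta|^2/\rho)\le\frac{2n-1}{4\pi}\,p^l,$$

where the case $\rho=0$ follows by continuity. Since $\Gamma(n+1/2)\ge\frac{\sqrt\pi}{2}(n-1)!$, the expression (4) is at most

$$(2n-1)\,e^{-p-q}\frac{p^{n-1}}{(n-1)!}\sum_{k\ge0}\frac{q^k}{k!}. \qquad\square$$

For $|a|<\lambda$, define

$$K_a^\lambda=\{\xi:\Phi(a,\xi)\le\lambda^2\},\qquad K_a=K_a^1,$$

so that $K_a^\lambda=\lambda K_{a/\lambda}$. In coordinates with $a=(0,0,s)$, $s\ge0$, we have

$$K_a=\{(\xi',\xi_3):(|\xi'|+s)^2+\xi_3^2\le1\}.$$

This convex body is a *spindle*. The next result says that it is the frequency domain of $U_M$ near the point $La$.

**Corollary 2.2.** *(a) Fix $\delta>0$. For $u\in U_M$ put $u_a(v)=u(La+v)G(v)$. If $M$ is large, $|\alpha|\le4$ and $\Phi(a,\xi)\ge1+\delta$, then*

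$$|\partial^\alpha\widehat{u_a}(\xi)|\le e^{-cM\Phi(a,\xi)}\|u\|.$$

*(b) Fix $|a|<\lambda<1$ and $g\in\mathcal S(K_a^\lambda)$. The $L^2$ distance from $g(\cdot-La)$ to $U_{\lfloor\lambda^2M\rfloor}$ tends to $0$ as $M\to\infty$.*

*Proof.* We use $e^{-p}p^j/j!\le\tau^{-j}e^{(\tau-1)p}$, valid for all $\tau>0$.

(a) The left-hand side equals $|\langle(v-La)^\alpha u,\phi_{a,\xi}\rangle|$. The first factor lies in $U_{M+4}$ and has norm at most $AM^4(1+|a|)^4\|u\|$. For $j\le M+3$, the choice $\tau=1/(1+\delta)$ gives

$$e^{-p}\frac{p^j}{j!}\le(1+\delta)^3\exp\Big(-p\,\frac{\delta-\log(1+\delta)}{1+\delta}\Big).$$

Apply Lemma 2.1. The polynomial factors are absorbed, since $|a|^2\le\Phi(a,\xi)$.

(b) We have $gG\to g$ in $L^2$, and

$$(gG)(\cdot-La)=(2\pi)^{-3}\int\hat g(\xi)\,\phi_{a,\xi}\,d\xi .$$

On the support of $\hat g$ we have $\Phi\le(1-\delta)\lambda^2$ for some $\delta\in(0,1)$. For $j\ge\lfloor\lambda^2M\rfloor$, the choice $\tau=1/(1-\delta)$ gives $e^{-p}p^j/j!\le e^\delta\big((1-\delta)e^\delta\big)^j$. By Lemma 2.1, the packets in the integral are uniformly exponentially close to $U_{\lfloor\lambda^2M\rfloor}$. $\square$

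## 3 Local quadrature rules

### 3.1 The minimal density

**Definition 3.1.** A positive Radon measure $\mu$ on $\mathbb R^3$ is *$C$-exact* if $\int g\,d\mu=\int g\,dv$ for all $g\in\mathcal S(C)$. Let $n_T(C)$ be the least number of support points that such a measure has in the open cube $(0,T)^3$, and put

$$D(C)=(2\pi)^3\lim_{T\to\infty}n_T(C)/T^3 .$$

Translates of $C$-exact measures are $C$-exact. Hence $n_{T'}\ge\lfloor T'/T\rfloor^3n_T$, and the limit exists. Testing with a nonnegative $g\in\mathcal S(C)$ that exceeds $1$ on a unit cube also shows that

$$\mu(v+[0,1]^3)\le A\qquad\text{for all }v, \tag{5}$$

with $A$ depending only on $C$.

Suppose that a lattice $\Gamma$ meets $\operatorname{int}C$ only in $0$. By Poisson summation, a multiple of the counting measure of $2\pi\Gamma^*$ is then $C$-exact (cf. Petersen and Middleton 1962). Thus

$$D(C)\le\det\Gamma. \tag{6}$$

The functional $D$ is monotone, and $D(\lambda C)=\lambda^3D(C)$. It follows that $D(K_a)$ is bounded and continuous for $|a|<1$. The constant of Theorem 1.2 is

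$$\kappa=\frac{64}{\pi^3}\int_{|a|<1}D(K_a)\,da. \tag{7}$$

For a lower bound on $D$, we use the following result, which was certified in exact arithmetic.

**Theorem 3.2 (Cohn and Elkies 2003, Sect. 7 and Table 3).** *There is a radial Schwartz function $\psi$ on $\mathbb R^3$ with $\hat\psi\ge0$, with $\psi\le0$ outside the unit ball, and with $0<\psi(0)\le8\cdot0.1862\int\psi$.*

From now on we write

$$s=|a|,\qquad t=1-s,\qquad h(r)=\sqrt{1-(s+tr)^2}=\sqrt{t(1-r)(1+s+tr)}.$$

Thus $K_a$ is given by $|\xi'|\le t$ and $|\xi_3|\le h(|\xi'|/t)$. On $[0,1)$, the function $h$ is concave and decreasing, while $h(r)/\sqrt{1-r}$ is increasing.

**Lemma 3.3.** *For $|a|<1$,*

$$\frac{t^{5/2}(1+s/20)}{8\cdot0.1862}\le D(K_a)\le t^2\,h(1/\sqrt2).$$

*Proof.* For the upper bound, apply (6) to the lattice generated by $(t,0,0)$, $(0,t,0)$ and $(t/2,t/2,h(1/\sqrt2))$. Its nonzero points in layer $0$ have $|\xi'|\ge t$, and those in layers $\pm1$ have $|\xi'|\ge t/\sqrt2$. The other layers miss $K_a$, because

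$$2h(1/\sqrt2)\ge2\sqrt{1-1/\sqrt2}\;h(0)>h(0).$$

The lower bound adapts the linear programming bound for designs (Delsarte et al. 1977; Yudin 1997). Suppose that an invertible matrix $R$ maps the unit ball onto an ellipsoid $E\subset\operatorname{int}C$. Define $F\ge0$ by $\hat F=\psi\circ R^{-1}$. Let $\mu$ attain $n_T(C)$, take a nonzero $\chi\ge0$ in $C_c^\infty((0,1)^3)$, and put $\nu=\chi(\cdot/T)\mu$.

Smoothly cutting off the spectrum of $\chi(\cdot/T)$ outside a small fixed ball changes this function by $O(T^{-10}(1+|v|)^{-4})$. Exactness and (5) therefore give $\hat\nu(\xi)=T^3\hat\chi(T\xi)+O(T^{-10})$ uniformly on $E$. Keeping only the diagonal terms and using Cauchy–Schwarz, we obtain

$$F(0)\frac{\hat\nu(0)^2}{n_T(C)}\le\iint F(v-v')\,d\nu\,d\nu\le(2\pi)^{-3}\int_E\hat F\,|\hat\nu|^2=T^3\big(\psi(0)\|\chi\|^2+o(1)\big).$$

Let $T\to\infty$, and then let $\chi$ tend to the indicator of the cube. This yields $D(C)\ge|\det R|/(8\cdot0.1862)$. By scaling, $E\subset C$ suffices.

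For $0<s<1$, put $\theta=5s/(4+s)$ and $\tau=s^2/\theta$. Since $(|\xi'|+s)^2\le|\xi'|^2/(1-\theta)+\tau$, the spindle contains the ellipsoid $|\xi'|^2/(1-\theta)+\xi_3^2\le1-\tau$. The product of its semi-axes is

$$(1-\theta)(1-\tau)^{3/2}=t^{5/2}\,\frac{(1+s/5)^{3/2}}{1+s/4}\ge t^{5/2}(1+s/20).$$

The last step uses $(1+x)^{3/2}\ge1+\frac32x+\frac38x^2-\frac1{16}x^3$. For $s=0$, take $E=K_0$. $\square$

### 3.2 Hexagonal layers with generic shifts

To make a global rule exact, we will perturb its points and weights. This is possible when values and gradients at the points determine a function stably. We now construct sparse $K_a$-exact measures with this property.

The algebraic core is the following lemma. Its proof is a degeneration in the spirit of Draisma (2008). A *double zero* is a zero of a function and of its gradient.

**Lemma 3.4.** *Let $k>0$ and $n_e\ge0$, $e\in\{0,1\}^2$, be even integers with*

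$$\sum_en_e\le4k,\qquad\sum_e(n_e-k)_+\le k .$$

*Let $W_e$ be the span of $n_e$ consecutive integer powers of $z$, and let $z_1,\dots,z_k$ be distinct nonzero complex numbers. Then, for all $(x_j,y_j)_{j\le k}$ outside the zero set of a nonzero polynomial, no nonzero function*

$$F(x,y,z)=\sum_ep_e(z)\,x^{e_1}y^{e_2},\qquad p_e\in W_e,$$

*has double zeros at all points $(x_j,y_j,z_j)$.*

*Proof.* The conditions form a linear system whose entries are polynomials in the $x_j,y_j$. It suffices to find one choice for which the system is injective. Raising those $n_e$ that are below $k$ in steps of two, we may assume $\sum n_e=4k$.

Put $m_e=n_e-k$, and let $\Delta$ be a diagonal of the square $\{0,1\}^2$ with $\sum_{e\in\Delta}m_e\ge0$. Form one list containing each vertex $e$ exactly $(m_e)_+$ times, and a second containing it $(-m_e)_+$ times. The lists have the same even length, at most $k$.

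Pair entries of the two lists that lie on a common diagonal for as long as possible. Then pair the remaining entries arbitrarily. Those of the first list lie on $\Delta$, and those of the second do not. Finally, add couples of pairs $(e,\bar e),(\bar e,e)$, with $\bar e$ opposite to $e$, until there are $k$ pairs $(e_j^+,e_j^-)$. We then have

$$\#\{j:e_j^+=e\}-\#\{j:e_j^-=e\}=m_e. \tag{8}$$

Define

$$\sigma_j(e)=1_\Delta(e)+c_j\big(|e-e_j^-|_1-|e-e_j^+|_1\big),$$

where $c_j=1$ if $e_j^+$ and $e_j^-$ are opposite, and $c_j=1/4$ otherwise. In both cases $\sigma_j$ has its unique maximum at $e_j^+$ and its unique minimum at $e_j^-$. Moreover, $\sigma_j-1_\Delta$ is affine on the square, say with linear part $\alpha_je_1+\beta_je_2$.

Take $(x_j,y_j)=(\tau^{\alpha_j},\tau^{\beta_j})$, and suppose that a nonzero solution $F$ exists for every large $\tau$. Write $p_e=\tau^{1_\Delta(e)}q_e$ and normalize $(q_e)_e$ to norm one.

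The equations $F=x\partial_xF=y\partial_yF=0$ at the $j$th point force the four numbers $\tau^{\sigma_j(e)}q_e(z_j)$ to have the same modulus. Hence $q_e(z_j)\to0$ for $e\ne e_j^-$ as $\tau\to\infty$. The equation $\partial_zF=0$ reads $\sum_e\tau^{\sigma_j(e)}q_e'(z_j)=0$. Hence $q_e'(z_j)\to0$ for $e=e_j^+$.

Pass to a limit $(q_e)_e$ of norm one. By (8), each $q_e$ has at least $k+m_e=n_e$ zeros in $\mathbb C\setminus\{0\}$, counted with multiplicity. So all $q_e$ vanish, a contradiction. $\square$

Write $J(g)=|g|^2+|\nabla g|^2$.

**Lemma 3.5.** *Let $|a|<1$ and $\rho>\rho_0:=h(1/2)+h(\sqrt3/2)$. There is a periodic discrete $K_a$-exact measure $\mu$ with $(2\pi)^{-3}\frac{\sqrt3}2t^2\rho$ points per unit volume such that*

$$\|g\|^2\le A\int J(g)\,d\mu,\qquad g\in\mathcal S(K_a). \tag{9}$$

*Proof.* Since $h(r)/\sqrt{1-r}$ increases, we have

$$\rho_0\ge h(0),\qquad\rho_0\ge\tfrac32h(1/2). \tag{10}$$

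Let $\Gamma'$ be a planar hexagonal lattice with minimal distance $t$, and let $\Lambda'=2\pi\Gamma'^*$. Take a large even $k$ and a $k$-periodic sequence $b_j\in\mathbb R^2$. Let $\mu$ be the counting measure of

$$\bigcup_{j\in\mathbb Z}(\Lambda'+b_j)\times\{2\pi j/\rho\},$$

normalized to mass one per unit volume. For $g\in\mathcal S(K_a)$, Poisson summation turns the sum over each layer into the integral over its plane. As $\rho>h(0)$, a second Poisson summation turns the sum over $j$ into an integral. So $\mu$ is $K_a$-exact for every choice of shifts.

The measure is periodic, with reciprocal lattice $\Gamma=\Gamma'\times(\rho/k)\mathbb Z$. As $\xi$ varies in a bounded fundamental domain $\mathcal F$ of $\Gamma$, only finitely many sets $\Gamma_\xi=\Gamma\cap(\operatorname{int}K_a-\xi)$ occur. We claim that, for almost all shifts, no nonzero trigonometric polynomial with frequencies in one of these sets has double zeros throughout $\operatorname{supp}\mu$.

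The point $-\xi'$ lies in an elementary triangle of $\Gamma'$. A lattice point at distance less than $t$ from $-\xi'$ is a vertex of this triangle or the reflection of a vertex in the opposite side. The three reflections have mutual distance $2t$, so at most one of them occurs. Hence $\Gamma_\xi$ projects into a rhombus

$$\{\gamma_0+e_1\gamma_1+e_2\gamma_2:e\in\{0,1\}^2\}$$

with diagonals $t$ and $\sqrt3\,t$.

Let $tr_e$ be the distance from vertex $e$ to $-\xi'$. If $r_e\ge1$, put $n_e=0$. Otherwise the frequencies above $e$ lie among $n_e$ consecutive multiples of $\rho/k$, for an even $n_e\le2kh(r_e)/\rho+2$. Every nonempty set $I$ of vertices with $r_e<1$ satisfies

$$\sum_{e\in I}2h(r_e)\le\rho_0\min(|I|+1,4). \tag{11}$$

There are three cases to check.

- For $|I|=1$, use (10).
- For $|I|=2,3$, any two radii have sum at least $1$. By concavity and monotonicity, the left-hand side is at most $2|I|h(1/2)$, and (10) applies.
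- For $|I|=4$, the radii on the two diagonals have sums at least $1$ and $\sqrt3$. The left-hand side is thus at most $4h(1/2)+4h(\sqrt3/2)$.

Since $\rho>\rho_0$, inequality (11) gives $\sum_{e\in I}n_e\le k\min(|I|+1,4)$ for large $k$, uniformly in $\xi$. Thus Lemma 3.4 applies, with

$$x_j=e^{i\gamma_1\cdot b_j},\qquad y_j=e^{i\gamma_2\cdot b_j},\qquad z_j=e^{2\pi ij/k}.$$

A nonzero polynomial is nonzero almost everywhere on the unit torus, so the claim follows.

Fix such shifts and put $v_j=(b_j,2\pi j/\rho)$. For $g\in\mathcal S(K_a)$, let $F_\xi(v)=\sum_{\gamma\in\Gamma}\hat g(\xi+\gamma)e^{i\gamma\cdot v}$. The claim and finite dimensionality give

$$\sum_\gamma|\hat g(\xi+\gamma)|^2\le A\sum_{j=1}^kJ\big(e^{i\xi\cdot v}F_\xi\big)(v_j),\qquad\xi\in\mathcal F .$$

Integrate over $\mathcal F$. Since $g(v)=(2\pi)^{-3}\int_{\mathcal F}e^{i\xi\cdot v}F_\xi(v)\,d\xi$, Parseval's identity on each of the $k$ cosets of the period lattice yields (9). $\square$

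## 4 SGL sampling theorems

### 4.1 Lower bounds

We discard the negative weights by working with functions that vanish at their points. These points may cluster arbitrarily, and the weights may be arbitrarily large. The main task is to show that well-localized test functions still exist.

*Proof of Theorem 1.2(a).* Take $M=B$ and fix $0<\lambda<1$. Pass to a subsequence along which $N/B^3$ tends to its lower limit. Put

$$Z=\{\sqrt L\,x_j:w_j<0\},\qquad\nu=\sum_{w_j>0}L^{3/2}w_je^{|x_j|^2}\delta_{\sqrt Lx_j},\qquad U_n'=\{u\in U_n:u|_Z=0\}.$$

By Definition 1.1,

$$\Big|\int|u|^2d\nu-\|u\|^2\Big|\le\varepsilon\|u\|^2,\qquad u\in U_B'. \tag{12}$$

*Step 1: an operator that preserves localization.* Let $P_n$ be the orthogonal projection onto $U_n'$, let $n_0=\lfloor\lambda^2B\rfloor$, and form the de la Vallée Poussin mean

$$S=\frac1{B-n_0}\sum_{n=n_0}^{B-1}P_n .$$

Let $X$ be multiplication by a coordinate $v_i$. Then $XU_n'\subset U_{n+1}'$, whatever $Z$ is. On Schwartz functions, therefore,

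$$XP_n-P_nX=T_n-T_n^*,\qquad T_n=(P_{n+1}-P_n)X(P_n-P_{n-1}).$$

The operators $T_n$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. By (2), their sum over $n_0\le n<B$ has norm at most $4B$. Hence

$$\|XS-SX\|\le8/(1-\lambda^2). \tag{13}$$

*Step 2: test functions.* Let $\Pi$ be the projection onto $U_{n_0}\ominus U_{n_0}'$, and let $\varrho$ be the diagonal of its kernel. Then $\int\varrho\le|Z|=o(L^3)$. If $g$ is supported in $|v|\le R$, then

$$\|\Pi g(\cdot-La)\|^2\le\|g\|^2\int_{|v-La|\le R}\varrho(v)\,dv .$$

As a function of $a$, the last integral tends to $0$ in $L^1$. Pass to a subsequence along which it tends to $0$ for almost every $a$ and all $R\in\mathbb N$. Fix such an $a$ with $|a|<\lambda$. By density, $\Pi g(\cdot-La)\to0$ for all $g\in L^2$.

For $g\in\mathcal S(K_a^\lambda)$, define $g_B$ by $g_B(\cdot-La)=S[g(\cdot-La)]\in U_{B-1}'$. Corollary 2.2(b) gives

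$$\|g_B-g\|\le\|(1-P_{n_0})g(\cdot-La)\|\to0 .$$

The gradients of the $g_B$ are uniformly bounded by (3), so the convergence is also uniform. By (13), the norms $\|v_ig_B\|$ are bounded.

Let $\nu_a$ be $\nu$ translated by $-La$. The translates of $g_B$ and of $v_ig_B$ lie in $U'_B$, so (12) gives

$$\int|g_B|^2d\nu_a\to\|g\|^2,\qquad\int|v|^2|g_B|^2d\nu_a\le A. \tag{14}$$

*Step 3: the local limit.* We can choose $g$ without zeros on any given ball. So (14) bounds the measures $\nu_a$ locally. If $\mu$ is any vague limit point, (14) gives $\int|g|^2d\mu=\|g\|^2$ for all $g\in\mathcal S(K_a^\lambda)$. In particular, $\mu$ satisfies (5).

We show that $\mu$ is $2K_a^\lambda$-exact. By a partition of unity, it suffices to treat $f$ with $fe^{-i\xi_0\cdot v}\in\mathcal S(K_a^\lambda)$ for some $\xi_0\in\operatorname{int}K_a^\lambda$. Take $\theta$ with $\hat\theta\in C_c^\infty$ and $\theta(0)=1$. For small $\tau$, the function $e^{-i\xi_0\cdot v}\theta(\tau v)$ also lies in $\mathcal S(K_a^\lambda)$. By polarization, $\mu$ integrates $f(v)\overline{\theta(\tau v)}$ exactly. Now let $\tau\to0$.

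*Step 4: counting.* Let $m_{B,T}(a)$ be the number of points of $\nu$ in $La+(0,T)^3$. Every support point of a vague limit is a limit of support points. Thus

$$\liminf_Bm_{B,T}(a)\ge n_T(2K_a^\lambda)$$

for almost every $|a|<\lambda$. Also, $\int m_{B,T}\,da\le NT^3/L^3$. Fatou's lemma, first in $B$ and then in $T$, gives

$$\liminf\frac N{L^3}\ge(2\pi)^{-3}\int_{|a|<\lambda}D(2K_a^\lambda)\,da=\frac{\lambda^6\kappa}{64}.$$

Since $L=4B$, it remains to let $\lambda\to1$. $\square$

*Proof of Theorem 1.3.* Otherwise there are rules with $B\to\infty$, $\varepsilon\to0$ and $N\le(1/3+o(1))B^3$. Replacing each weight by its real part replaces the error form by its Hermitian part, and does not increase $\varepsilon$.

Once $\varepsilon<1$, at least $\dim V_B$ weights are positive. If not, some unit vector $f\in V_B$ would vanish at all points of positive weight, and then $\sum w_j|f(x_j)|^2\le0$. So only $o(B^3)$ weights are negative. This contradicts Theorem 1.2(a), because $\kappa>1/3$ by Section 5. $\square$

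### 4.2 Exponentially accurate rules

We glue local rules together with Gaussian windows. The construction is used in two cases.

1. We put $d(a)=D(K_a)$ and use measures attaining $n_T$.
2. We put $d(a)=\frac{\sqrt3}2t^2\rho$ with $\rho=1.001\rho_0$, and use the measures of Lemma 3.5.

In both cases $d$ is positive, bounded and continuous for $|a|<1$.

Take $M=2B$, fix $\delta>0$, and put $\lambda=1+\delta$. From a grid of closed cubes of side $\eta$, keep the cubes $Q$ that meet $\{|a|^2\le1+\delta\}$. Let $a_Q$ be the center of $Q$, and let $Q^*$ be the open concentric cube of side $\lambda\eta$. Fix $\eta$ so small that $|a_Q|<\lambda$ and

$$\{\xi:\Phi(a,\xi)\le1+\delta\text{ for some }a\in Q\}\subset\operatorname{int}K_{a_Q}^\lambda \tag{15}$$

for all $Q$, and that $\sum_Q\eta^3d(a_Q/\lambda)<\lambda^4\int d$.

For each $Q$, choose a $K_{a_Q}^\lambda$-exact measure $\mu_Q$ with

$$(\lambda\eta L/2\pi)^3\big(\lambda^3d(a_Q/\lambda)+o(1)\big)$$

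points in $LQ^*$. In the second case, $\mu_Q$ is a dilate of the measure in Lemma 3.5 and does not depend on $B$. Define

$$\chi_Q(v)=\frac{L^3}{\|G\|_1}\int_QG(v-La)\,da,\qquad\nu=\sum_Q1_{LQ^*}\,\chi_Q\,\mu_Q=\sum_{j=1}^N\nu_j\delta_{v_j}.$$

Then $0<\nu_j\le A$ by (5). Since $L=8B$, we have for large $B$

$$N\le\lambda^{10}B^3\,\frac{64}{\pi^3}\int_{|a|<1}d(a)\,da. \tag{16}$$

**Lemma 4.1.** *For large $B$ and all $u\in U_M$,*

$$\Big|\int u\,d\nu-\int u\,dv\Big|\le e^{-cB}\|u\| .$$

*In the second case, moreover, $\|u\|^2\le A\int J(u)\,d\nu$.*

*Proof.* Let $\|u\|=1$. Outside $LQ^*$ we have $\chi_Q\le Ae^{-cB}$. By (3) and (5), omitting the factors $1_{LQ^*}$ therefore changes $\int u\,d\nu$ and $\int J(u)\,d\nu$ by $O(e^{-cB})$.

For each $Q$, fix a cutoff in $C_c^\infty(\operatorname{int}K_{a_Q}^\lambda)$ that equals $1$ near the compact set on the left of (15). For $a\in Q$, use it to split $\widehat{u_a}$. By Corollary 2.2(a) and four integrations by parts,

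$$u_a=g_1+g_2,\qquad g_1\in\mathcal S(K_{a_Q}^\lambda),\qquad|g_2|+|\nabla g_2|\le Ae^{-cB}(1+|v|)^{-4}. \tag{17}$$

Exactness and (5) give

$$\int u\,G(\cdot-La)\,d\mu_Q=\widehat{u_a}(0)+O(e^{-cB}).$$

Integrate over $a\in Q$, sum over $Q$, and compare with

$$\int u\,dv=\frac{L^3}{\|G\|_1}\int_{\mathbb R^3}\widehat{u_a}(0)\,da .$$

Outside the cubes we have $\Phi(a,\cdot)>1+\delta$, so Corollary 2.2(a) makes the remaining part exponentially small. This proves the first assertion.

In the second case, apply (9) to $g_1(\cdot-La)$. With (17) and $J(G)\le AG$, this yields

$$\|u_a\|^2\le A\int J(u)\,G(\cdot-La)\,d\mu_Q+Ae^{-cB},\qquad a\in Q.$$

Insert this into $1=L^3\|G\|^{-2}\int\|u_a\|^2da$, and note that $\|G\|_1=2^{3/2}\|G\|^2$. The part outside the cubes is again exponentially small. We obtain $1\le A\int J(u)\,d\nu+Ae^{-cB}$. $\square$

*Proof of Theorem 1.2(b).* For unit vectors $f,g\in V_B$, the function $u(v)=(f\bar g)(v/\sqrt{2L})\,G(v)$ lies in $U_M$. Its integral is $(2L)^{3/2}\langle f,g\rangle_H$. Its norm is polynomially bounded in $B$, since $\|fe^{-|x|^2/2}\|_\infty$ is so by (3). By Lemma 4.1, the rule

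$$x_j=v_j/\sqrt{2L},\qquad w_j=(2L)^{-3/2}\nu_jG(v_j) \tag{18}$$

has exponentially small error. In the first case, (16) reads $N\le\lambda^{10}\kappa B^3$. Choose $\delta$ small. $\square$

### 4.3 Completion: exact rules

*Proof of Theorem 1.4.* We use the second case. Section 5 shows that $\frac{64}{\pi^3}\int d<0.748$. Hence $N\le3B^3/4$ for small $\delta$ and large $B$.

Let $I=\{j:\nu_j\ge B^{-4}\}$. By (3), the other points contribute $O(\|u\|^2/B)$ to $\int J(u)\,d\nu$. Lemma 4.1 therefore gives

$$\|u\|^2\le AB^4\sum_{j\in I}\big(|u(v_j)|^2+\nu_j^2|\nabla u(v_j)|^2\big),\qquad u\in U_M. \tag{19}$$

Let $W$ be the space of real-valued functions in $U_M$. For a perturbation $y=(\alpha_j,\beta_j)_{j\in I}\in(\mathbb R\times\mathbb R^3)^I$, extended by zero to the other indices, define $\Psi(y)\in W^*$ by

$$\Psi(y)u=\sum_j(\nu_j+\alpha_j)\,u(v_j+\beta_j)-\int u\,dv .$$

Then $\|\Psi(0)\|\le e^{-cB}$. The transpose of $\Psi'(0)$ is the map $u\mapsto(u(v_j),\nu_j\nabla u(v_j))_{j\in I}$. By (19), $\Psi'(0)$ has a right inverse $R$ with $\|R\|\le AB^2$. By (3), $\|\Psi''(y)\|\le A$ for $|y|\le1$.

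On the ball $\|z\|\le2e^{-cB}$ in $W^*$, the map $z\mapsto z-\Psi(Rz)$ thus has derivative $O(B^4e^{-cB})$. For large $B$, it is a contraction of this ball into itself. Its fixed point gives a zero of $\Psi$ with $|y|\le AB^2e^{-cB}<B^{-4}$.

The perturbed weights are therefore positive, and the perturbed rule integrates all of $U_M$ exactly. Now apply (18). $\square$

## 5 Numerical values of the constants

For a radial integrand, $\frac{64}{\pi^3}\int_{|a|<1}(\cdot)\,da=\frac{256}{\pi^2}\int_0^1(\cdot)\,s^2ds$. Put

$$C_0=\frac{256}{\pi^2}\int_0^1s^2t^{5/2}ds=\frac{4096}{693\pi^2}=0.59886\ldots$$

Under the probability density proportional to $s^2t^{5/2}$, the means of $s$, $t$ and $t^2$ are $6/13$, $7/13$ and $21/65$. By (7) and Lemma 3.3,

$$\kappa\ge\frac{C_0\,(1+3/130)}{8\cdot0.1862}>0.411 .$$

With $b=1-r$, we have $h(r)=\sqrt{2bt}\,\sqrt{1-bt/2}$. The inequality $\sqrt{1-x}\le1-x/2-x^2/8$ gives

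$$\mathcal I(r):=\frac{256}{\pi^2}\int_0^1s^2t^2h(r)\,ds\le C_0\sqrt{2b}\,\Big(1-\frac{7b}{52}-\frac{21b^2}{2080}\Big).$$

| $r$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ |
|---|---|---|---|
| upper bound for $\mathcal I(r)$ | $0.5571$ | $0.4399$ | $0.3044$ |

Thus $\kappa\le\mathcal I(1/\sqrt2)<0.44$, which completes the proof of Theorem 1.2. The constant needed in Section 4.3 is

$$1.001\cdot\tfrac{\sqrt3}2\,\big(\mathcal I(1/2)+\mathcal I(\sqrt3/2)\big)<0.748 .$$

## 6 Discussion, conclusions, and future developments

For large bandlimits, the $8B^3$ points of the original sampling theorem can be reduced by a factor of more than $10$ while keeping exactness and positive weights. The factor exceeds $18$ if an exponentially small error is accepted. A factor of $20$ is impossible with positive weights, even if the error is only required to tend to zero.

Separation of variables cannot achieve Theorem 1.4. Consider an exact rule with points $r_i\omega_j$, $\omega_j\in\mathbb S^2$, and positive product weights $a_ib_j$. It needs at least $B$ radii, since otherwise $\prod_i(|x|^2-r_i^2)\in V_B$ would vanish at all points. Testing with $\mathcal Y_{lm}$ for $1\le l\le2B-2$ shows that the spherical factor, once normalized, is exact of degree $2B-2$. It therefore has at least $B^2$ points. Hence $N\ge(B-1)B^2$.

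We have not determined the optimal constant for exact positive rules, which lies between $\kappa$ and $3/4$. Exactness imposes $\dim V_{2B-1}\sim8B^3/3$ real equations on $4N$ parameters. Any rule at which these equations have a surjective derivative thus needs $(2/3-o(1))B^3$ points. This is the analogue of the parameter count of McLaren (1963), and Theorem 1.4 is within a factor $9/8$ of it. The precise value of $\kappa$ is also open.

For a prescribed classical weight function in fixed dimension, the lower bounds known to us that allow weights of either sign improve the dimension bound only in lower-order terms (e.g., Möller 1976). Theorem 1.3 improves the leading term. Its proof is by compactness and gives no value for $\delta_0$. Our lower bounds concern formulas of the form (1). Recovery by solving a general linear system needs only $\dim V_B$ samples.

Finally, all results here are asymptotic, and we make no claim for the bandlimits $B\le64$ tested by Prestin and Wülker. The new points do not form a product grid, so a fast evaluation of (1) would rely on an approximate scattered-data transform such as that of Wülker (2018). Computing small rules for moderate $B$ from the layered configurations is a natural next step.
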